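\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Wl}{W^{\rm lex}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Regret Analysis for Lexicographic\\ Generalized Low-Rank Matrix Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

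\begin{abstract}
This paper gives a short proof of the regret guarantee of \textsc{Lexi-LowGLM}, the algorithm of \citet{Xue:2026} for generalized low-rank matrix bandits with $m$ ranked objectives. We keep the algorithm, its tuning and its confidence radius. Under the conventions of the original analysis, we recover the bound $\widetilde O(\Wl_i\sqrt m\,(d_1+d_2)r\sqrt T)$ for every objective $i$. Two observations remove most of the work. First, the part of a parameter matrix missed by the estimated subspaces is exactly quadratic in the estimation error, so neither a nuclear-norm oracle inequality nor a subspace perturbation bound is needed. Second, the exponential of the scaled squared online Newton error, divided by the determinant of the design matrix, is a supermartingale, so no self-normalized concentration theorem is needed. The proof has three lemmas and quotes only classical inequalities.
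\end{abstract}

\section{Introduction}

In a matrix bandit, the arms are $d_1\times d_2$ matrices, and the mean reward of an arm depends on its inner product with an unknown matrix of rank $r$. A common strategy is to estimate the row and column spaces of that matrix, and then to run a bandit algorithm that penalizes the remaining directions heavily \citep{Jun:2019,Kang:2022}.

\citet{Xue:2026} carried this strategy over to several objectives ranked by priority. Their main result (their Theorem~2) bounds the regret of \textsc{Lexi-LowGLM} on all objectives at once. Its proof, the only one we know, passes through nine lemmas and imports five further results: a nuclear-norm oracle inequality, a self-normalized martingale bound, two elliptical-potential lemmas and a log-determinant estimate. Much of this effort goes into quantities that the algorithm does not depend on, such as Frobenius errors, angles between subspaces and expected losses. This suggests a question:
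\begin{center}
\textit{Can the confidence intervals of \textsc{Lexi-LowGLM} be verified directly?}
\end{center}

We show that they can. The contributions are the following.
\begin{itemize}
\item \textbf{Subspace estimation.} The second stage needs only that one block of the rotated parameter be small. We express this block through the estimation error by an exact identity, Eq.~\eqref{eq:identity}. It replaces the oracle inequality and the perturbation argument behind Lemmas~1--3 of \citet{Xue:2026}. The remaining probabilistic input is an operator-norm deviation bound, which we prove in a few lines.
\item \textbf{Online estimation.} We show that $\exp(\gamma\|\hat\theta_t-\theta^*\|_{V_t}^2)/\det V_t$ is a supermartingale for a fixed $\gamma>0$. Ville's inequality then gives the confidence radius. This replaces their Lemmas~6--9 and the self-normalized bound, and it involves no loss function.
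\item \textbf{Regret guarantee.} Adding their filtering induction, in condensed form, gives the full theorem with explicit constants. We take no result on bandits or on matrix concentration as a black box.
\end{itemize}

\section{Related Work}
We describe the closest analyses and the origin of the ideas used below.

\paragraph{Matrix Bandits.}
The two-stage design is due to \citet{Jun:2019}, whose anisotropic determinant bound builds on \citet{Valko:2014}. The Stein-type estimator comes from \citet{Kang:2022}; see \citet{Liu:2026} for a recent extension to unknown links. Kang et al.\ combine the inequality of \citet{Minsker:2018}, a matrix version of that of \citet{Catoni:2012}, with a decomposition of the nuclear norm to bound the Frobenius error. We reprove the needed case of Minsker's inequality by the Golden--Thompson method of \citet{Ahlswede:2002} and \citet{Oliveira:2009}, and then stay in operator norm. \citet{Jang:2024} also work in operator norm, with a different estimator, and then apply Wedin's theorem. The bound that we draw from Eq.~\eqref{eq:identity} is a variant of a curvature estimate for fixed-rank matrices \citep[Lemma~4.1]{Wei:2016}, which is derived there from subspace perturbation bounds.

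\paragraph{Multi-Objective Bandits.}
Arm filters governed by a trade-off parameter were developed for lexicographic Lipschitz and linear bandits \citep{Xue:2024,Xue:2025}. Our Lemma~\ref{lem:filter} and the final summation follow \citet{Xue:2026}, and we claim no new idea there. Their analysis of the online Newton step \citep{Hazan:2007} parallels that of \citet{Lu:2019} for Pareto regret, which builds on \citet{Zhang:2016}. Our supermartingale has the shape of the mixture supermartingale of \citet{Abbasi:2011}, but it is verified one step at a time, without mixing. Working with the monotonicity of the link instead of a loss is familiar from \citet{Kakade:2011}. For self-concordant links, \citet{Zhang:2025} obtain sharper confidence sets for a different one-pass estimator from Ville's inequality and mix losses.

\section{Preliminaries}
This section recalls the setting of \citet{Xue:2026} and lists the classical facts that we quote.

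\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\langle B,C\rangle=\tr(B^\top C)$ and $\|x\|_V^2=x^\top Vx$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\rm nuc}$, and $B^+$ is the Moore--Penrose inverse of $B$. Throughout,
\[
d=d_1+d_2,\qquad p=d_1d_2,\qquad k=dr-r^2 .
\]
As in the original analysis, the quantities $S,U,R,c_\mu,L_\mu$ below count as constants in asymptotic notation, and $\widetilde O$ also omits logarithms.

\paragraph{Learning Model.}
In each of $T$ rounds, the learner plays an arm $X_t\in\SX\subseteq\R^{d_1\times d_2}$ and sees
\[
y_{t,i}=\mu_i(\langle X_t,\Theta_i^*\rangle)+\eta_{t,i},\qquad i\in[m].
\]
The links $\mu_i$ are known and the matrices $\Theta_i^*$ are not. Given $X_t$ and the earlier rounds, $\eta_{t,i}$ has mean zero.

\paragraph{Lexicographic Preference and Regret.}
Let $X_*$ be an arm whose vector of mean rewards is lexicographically largest. The gap and the regret on objective $i$ are
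\[
\Delta_i(X)=\mu_i(\langle X_*,\Theta_i^*\rangle)-\mu_i(\langle X,\Theta_i^*\rangle),\qquad R_i(T)=\sum_{t=1}^T\Delta_i(X_t).
\]
In particular $\Delta_1\ge0$. All maxima over arms are taken to be attained, as they are for compact $\SX$.

\begin{assume}[Low-rank structure]\label{ass:rank}
Every $\Theta_i^*$ has rank at most $r$.
\end{assume}
\begin{assume}[Bounded parameters and arms]
$\|\Theta_i^*\|_F\le S$ for every $i$, and $\|X\|_F\le1$ on $\SX$.
\end{assume}
\begin{assume}[Regular link functions]
Every $\mu_i$ is $C^1$, with $0<c_\mu\le\mu_i'\le L_\mu$ on $[-S,S]$.
\end{assume}
\begin{assume}[Bounded rewards and noise]
$|\mu_i|\le U$ on $[-S,S]$, and $|\eta_{t,i}|\le R$.
\end{assume}
\begin{assume}[Lexicographic trade-off]\label{ass:trade}
For some $w\ge0$, we have $-\Delta_i(X)\le w\max_{j<i}\Delta_j(X)$ for all $i\ge2$ and $X\in\SX$.
\end{assume}

\paragraph{Auxiliary Tools.}
The entries $X_{ab}$ of an exploration arm $X\sim\D$ have densities $p_{ab}$. The score matrix $\Sc(X)$ has entries $-p_{ab}'(X_{ab})/p_{ab}(X_{ab})$.

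\begin{assume}[Exploration distribution]\label{ass:explore}
The distribution $\D$ on $\SX$ has $\E[\Sc(X)_{ab}^2]\le M$ for all $a,b$, and its score satisfies Stein's identity
\begin{equation}\label{eq:stein}
\E[g(X)\Sc(X)]=\E[\nabla g(X)]\qquad\text{for all } g\in C^1(\R^{d_1\times d_2}).
\end{equation}
\end{assume}

Integration by parts gives Eq.~\eqref{eq:stein} when the entries are independent and their densities are absolutely continuous on $\R$. The original paper uses this identity without listing it; see Remark~\ref{rem:conventions}. The estimator is built from
\[
\Hd(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad
\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2),
\]
where $\psi$ acts on a symmetric matrix through its eigenvalues.

Besides elementary linear algebra, we use three classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\E\eta=0$ and $|\eta|\le R$, then $\E e^{s\eta}\le e^{s^2R^2/2}$ for all $s\in\R$.
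\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$.
\item \emph{Trace inequalities.} For real symmetric matrices $B$ and $C$,
\begin{equation}\label{eq:trace}
\tr\big(e^B(I+C)\big)\le\tr e^{B+C}\le\tr\big(e^Be^C\big).
\end{equation}
The right inequality is that of \citet{Golden:1965} and \citet{Thompson:1965}. For the left one, sum Jensen's bound $u^\top e^{B+C}u\ge e^{u^\top(B+C)u}\ge e^{u^\top Bu}(1+u^\top Cu)$ over an orthonormal eigenbasis of $B$.
\end{itemize}

\section{Algorithm}
We restate the two stages of the algorithm of \citet{Xue:2026} in compact notation, and then give the guarantee. Fix $\delta\in(0,1)$.

\subsection{Objective-Specific Subspace Estimation}
The first $T_1$ arms are independent draws from $\D$. Put
\[
v=(4R^2+U^2)Md,\qquad \ell=\log(2md/\delta),\qquad \varepsilon=\sqrt{2v\ell/T_1},\qquad \nu=\varepsilon/v .
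\]
Let $Y_i$ be the upper-right $d_1\times d_2$ block of $\frac1{\nu T_1}\sum_{t\le T_1}\psi\big(\nu\Hd(y_{t,i}\Sc(X_t))\big)$, and let
\begin{equation}\label{eq:estimator}
\widehat\Theta_i=\argmin_{\Theta}\ \|\Theta-Y_i\|_F^2+4\varepsilon\|\Theta\|_{\rm nuc}.
\end{equation}
This is the original program with the square completed; its penalty $\lambda_{T_1}$ equals $4\varepsilon$.

\paragraph{Transformed Feature Representation.}
Take a full singular value decomposition $\widehat\Theta_i=P_i\Sigma_iQ_i^\top$, with the singular values in decreasing order. The vector $f_i(X)\in\R^p$ lists the entries of $P_i^\top XQ_i$, ending with the $p-k$ entries of its lower-right $(d_1-r)\times(d_2-r)$ block. Set $\theta_i^*=f_i(\Theta_i^*)$. Since $f_i$ is a linear isometry,
\[
f_i(X)^\top\theta_i^*=\langle X,\Theta_i^*\rangle,\qquad\|f_i(X)\|_2\le1,\qquad\|\theta_i^*\|_2\le S .
\]

\subsection{Lexicographic Online Method: \textsc{Lexi-LowGLM}}
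The second stage, Algorithm~\ref{alg:lexi}, restarts the round counter at $1$. It uses
\begin{gather*}
\Lambda=\operatorname{diag}(\lambda_0I_k,\lambda_\perp I_{p-k}),\qquad
L_t=k\log\Big(1+\frac tk\Big)+\frac{c_\mu t}{2\lambda_\perp},\qquad
\Wl_i=1+w+\dots+w^{i-1},\\
\beta_1=L_\mu\big(\sqrt{\lambda_0}\,S+\sqrt{\lambda_\perp}\,S_\perp\big),\\
\beta_{t+1}=\beta_1+L_\mu\Bigg(4(U+R)\sqrt{\frac{L_t+\log(m\sqrt{1+4S^2t}/\delta)}{c_\mu}}+\sqrt{\frac{c_\mu}2}\Bigg),\qquad t\ge1 .
\end{gather*}
Its predictions and confidence widths are
\[
\hat y_{t,i}(X)=\mu_i\big(f_i(X)^\top\hat\theta_{t,i}\big),\qquad c_{t,i}(X)=\beta_t\|f_i(X)\|_{V_{t,i}^{-1}} .
\]

\begin{algorithm}[ht]
\caption{\textsc{Lexi-LowGLM} \citep{Xue:2026}, second stage}\label{alg:lexi}
\begin{algorithmic}[1]
\STATE Start from $\SX_1=\SX$, and from $V_{1,i}=\Lambda$ and $\hat\theta_{1,i}=0$ for each $i\in[m]$
\FOR{$t=1,\dots,T-T_1$}
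\STATE Let $b_t=\max_{X\in\SX_t,\,i\in[m]}c_{t,i}(X)$, play an arm $X_t$ attaining it, and put $\SX_t^0=\SX_t$
\FOR{$i=1,\dots,m$}
\STATE $\SX_t^i=\big\{X\in\SX_t^{i-1}:\ \max_{X'\in\SX_t^{i-1}}\hat y_{t,i}(X')-\hat y_{t,i}(X)\le(4\Wl_i-2)\,b_t\big\}$
\STATE $x_{t,i}=f_i(X_t)$, \quad $g_{t,i}=\hat y_{t,i}(X_t)-y_{t,i}$, \quad $V_{t+1,i}=V_{t,i}+\frac{c_\mu}2x_{t,i}x_{t,i}^\top$
\STATE $\hat\theta_{t+1,i}=\argmin_{\|\theta\|_2\le S}\ \frac12\|\theta-\hat\theta_{t,i}\|_{V_{t+1,i}}^2+g_{t,i}\,x_{t,i}^\top\theta$
\ENDFOR
\STATE $\SX_{t+1}=\SX_t^m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following is Theorem~2 of \citet{Xue:2026} with its constants made explicit. We prove it in Appendix~\ref{app:proof}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:rank}--\ref{ass:explore} hold. Let $D_{rr}>0$ be the least of the $r$-th singular values of $\Theta_1^*,\dots,\Theta_m^*$, and put $A=Mdr\log(md/\delta)/D_{rr}^2$. Choose
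\[
T_1=\big\lceil C_0\sqrt{AT}\big\rceil,\quad
\lambda_0=\max\Big\{1,\frac{c_\mu}2\Big\},\quad
\lambda_\perp=\frac{c_\mu T}{k\log(1+c_\mu T/(k\lambda_0))},\quad
S_\perp=\sqrt{\frac AT},
\]
where $C_0\ge36(4R^2+U^2)S/c_\mu^2$ is a constant. With probability at least $1-2\delta$, all $i\in[m]$ satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
R_i(T)&\le2U(T_1+1)+8\Wl_i\beta_T\sqrt{mTL_T/c_\mu}\\
&=\widetilde O\Big(\Wl_i\sqrt m\,\big(dr+\sqrt{Mdr}/D_{rr}\big)\sqrt T\Big).
\end{aligned}
\end{equation}
In particular, under the scaling $\sqrt{Mdr}/D_{rr}\lesssim dr$,
\[
R_i(T)=\widetilde O\big(\Wl_i\sqrt m\,(d_1+d_2)r\sqrt T\big).
\]
\end{thm}

\begin{rem}\label{rem:conventions}
We have written out three conventions on which the original proof also relies.
\begin{itemize}
\item[(i)] The constant in the original choice $T_1\asymp\sqrt{AT}$ must be large enough for $S_\perp$ to bound the last $p-k$ coordinates of $\theta_i^*$. We give an admissible value.
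\item[(ii)] The scaling condition is invoked in the last step of the original proof, and Eq.~\eqref{eq:main} holds without it. We keep $M$ visible because it grows with the dimension: Eq.~\eqref{eq:stein} gives $1=\E[X_{ab}\Sc(X)_{ab}]\le(M\,\E X_{ab}^2)^{1/2}$, so $M\ge d_1d_2$.
\item[(iii)] Stein's identity enters the original proof through Theorem~4.1 of \citet{Kang:2022}. The printed assumption mentions only the moment bound and pairwise independent rows or columns, and Appendix~\ref{app:stein} shows that the theorem fails if nothing more is meant. We use Assumption~\ref{ass:explore} only to obtain the two moment relations in Eq.~\eqref{eq:moments}. These are also the inputs to the argument of Kang et al., so our proof applies whenever theirs does.
\end{itemize}
\end{rem}

\section{Conclusion and Future Work}
We derived the regret bound of \textsc{Lexi-LowGLM} from one matrix identity, one supermartingale for each stage, and the original filtering induction. The supermartingale for the second stage does not depend on how arms are chosen, so it can be reused with other selection rules. We have not addressed whether the factor $\sqrt m$, or the dependence on $M$ and $D_{rr}$, can be reduced by another algorithm.

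\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\paragraph{Proof roadmap.}
Step~1 shows that the heavily penalized coordinates of $\theta_i^*$ are small, and Step~2 deduces that the confidence widths are valid. Steps~3 and~4 are deterministic: they bound the gaps by the widths and add the widths up. In Steps~1 and~2 we fix an objective and drop its index. We assume $T_1<T$, since otherwise $R_i(T)\le2UT_1$.

\paragraph{Step 1: Subspace estimation.}

\begin{lem}\label{lem:tail}
For each objective, $\|\theta^*_{k+1:p}\|_2\le S_\perp$ with probability at least $1-\delta/m$.
\end{lem}

\begin{proof}
Let $B=\bar\mu\Theta^*$, where $\bar\mu=\E_{X\sim\D}\,\mu'(\langle X,\Theta^*\rangle)\ge c_\mu$, and let $H_t=\Hd(y_t\Sc(X_t))$. Write $\E_t$ for expectation given the rounds before $t$. Then
\begin{equation}\label{eq:moments}
\E_tH_t=\Hd(B),\qquad \E_tH_t^2\preceq(U^2+R^2)\,\E\big[\Hd(\Sc(X))^2\big]\preceq vI .
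\end{equation}
The first relation is Eq.~\eqref{eq:stein} for $g(X)=\mu(\langle X,\Theta^*\rangle)$. For the last one, Eq.~\eqref{eq:stein} shows that $\Sc(X)_{ab}$ is orthogonal in $L^2$ to every $C^1$ function of another entry of $X$. By density it is orthogonal to every other entry of $\Sc(X)$. Hence $\E[\Hd(\Sc(X))^2]$ is diagonal, with entries at most $Md$.

\emph{The matrix $Y$ is close to $B$.}
We have $e^{\psi(x)}\le1+x+x^2/2$ for all $x$, because $(1+x+x^2/2)(1-x+x^2/2)\ge1$. So $\E_te^{\psi(\nu H_t)}\preceq I+K$, where $K=\nu\Hd(B)+\frac12\nu^2vI$. For $Z_t=\sum_{s\le t}(\psi(\nu H_s)-K)$, the two halves of Eq.~\eqref{eq:trace} give
\[
\E_t\tr e^{Z_t}\le\tr\big(e^{Z_{t-1}-K}(I+K)\big)\le\tr e^{Z_{t-1}} .
\]
Thus $\E\tr e^{Z_{T_1}}\le d$. By Markov's inequality, $Z_{T_1}\preceq\ell I$ except with probability $de^{-\ell}=\delta/(2m)$. After division by $\nu T_1$, this reads
\[
\frac1{\nu T_1}\sum_{t\le T_1}\psi(\nu H_t)-\Hd(B)\preceq\Big(\frac{\nu v}2+\frac{\ell}{\nu T_1}\Big)I=\varepsilon I .
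\]
As $\psi$ is odd, the same argument for $-H_t$ gives the lower bound $-\varepsilon I$. Passing to the upper-right block, we get $\|Y-B\|_{\op}\le\varepsilon$ with probability at least $1-\delta/m$. We work on this event.

\emph{The missed block is quadratic in the error.}
The minimizer $\widehat\Theta$ of Eq.~\eqref{eq:estimator} is $Y$ with each singular value $\sigma$ replaced by $\max\{\sigma-2\varepsilon,0\}$ \citep{Cai:2010}. Indeed, for this matrix $(Y-\widehat\Theta)/(2\varepsilon)$ has operator norm at most $1$ and inner product $\|\widehat\Theta\|_{\rm nuc}$ with $\widehat\Theta$, which is the subgradient condition for optimality. It follows that $\|B-\widehat\Theta\|_{\op}\le3\varepsilon$. Also, $Y$ is within $\varepsilon$ of a matrix of rank at most $r$, so at most $r$ of its singular values exceed $\varepsilon$. Hence $\widehat\Theta$ has rank at most $r$.

Let $P_\perp$ and $Q_\perp$ be $P$ and $Q$ without their first $r$ columns. Then $P_\perp^\top\widehat\Theta=0$ and $\widehat\Theta Q_\perp=0$, so $B=BB^+B$ yields
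\begin{equation}\label{eq:identity}
P_\perp^\top BQ_\perp=P_\perp^\top(B-\widehat\Theta)\,B^+\,(B-\widehat\Theta)\,Q_\perp .
\end{equation}
The entries of the left side are those of $\bar\mu\,\theta^*_{k+1:p}$, and $\|B^+\|_F\le\sqrt r/(\bar\mu D_{rr})$. Using $\ell\le2\log(md/\delta)$ and $D_{rr}\le S$, we conclude that
\[
\|\theta^*_{k+1:p}\|_2\le\frac{9\varepsilon^2\sqrt r}{c_\mu^2D_{rr}}
\le\frac{36(4R^2+U^2)D_{rr}}{c_\mu^2\sqrt r}\cdot\frac A{T_1}\le\frac{C_0A}{T_1}\le S_\perp .\qedhere
\]
\end{proof}

\paragraph{Step 2: Online estimation and reward confidence.}

\begin{lem}\label{lem:conf}
For each objective and every round $t$ of the second stage,
\begin{equation}\label{eq:det}
\frac{c_\mu}4\|x_t\|_{V_t^{-1}}^2\le\log\frac{\det V_{t+1}}{\det V_t},\qquad
\log\frac{\det V_{t+1}}{\det\Lambda}\le L_t .
\end{equation}
Moreover, with probability at least $1-2\delta/m$,
\begin{equation}\label{eq:conf}
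|\hat y_t(X)-\mu(\langle X,\Theta^*\rangle)|\le c_t(X)\qquad\text{for all $t$ and all $X\in\SX$.}
\end{equation}
\end{lem}

\begin{proof}
Since $\log(1+z)\le z$, we have $\lambda_\perp\ge\lambda_0\ge c_\mu/2$. Hence $u=\frac{c_\mu}2\|x_t\|^2_{V_t^{-1}}\le1$, and $\det V_{t+1}/\det V_t=1+u\ge e^{u/2}$. Next, let $n_j$ be the sum of the squared $j$-th coordinates of $x_1,\dots,x_t$, so that $\sum_jn_j\le t$. The determinant of a positive definite matrix is at most the product of its diagonal entries. With the concavity of the logarithm, this gives
\[
\log\frac{\det V_{t+1}}{\det\Lambda}\le\sum_{j\le k}\log(1+n_j)+\sum_{j>k}\frac{c_\mu n_j}{2\lambda_\perp}\le L_t .
\]

For Eq.~\eqref{eq:conf}, put $\xi_t=\hat\theta_t-\theta^*$ and $\gamma=c_\mu/(16(U+R)^2)$. We claim that
\[
N_t=\frac{\exp\big(\gamma\|\xi_t\|_{V_t}^2\big)}{\det V_t}
\]
is a supermartingale. Let $a_t=x_t^\top\xi_t$. As $g_t=\mu(x_t^\top\hat\theta_t)-\mu(x_t^\top\theta^*)-\eta_t$, we have $g_ta_t\ge c_\mu a_t^2-\eta_ta_t$ and $\gamma g_t^2\le c_\mu/4$. The update projects $\hat\theta_t-g_tV_{t+1}^{-1}x_t$, in the norm $\|\cdot\|_{V_{t+1}}$, onto a convex set containing $\theta^*$. This does not increase the distance to $\theta^*$, so
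\begin{align*}
\|\xi_{t+1}\|_{V_{t+1}}^2&\le\|\xi_t-g_tV_{t+1}^{-1}x_t\|_{V_{t+1}}^2
=\|\xi_t\|_{V_t}^2+\frac{c_\mu}2a_t^2-2g_ta_t+g_t^2\|x_t\|_{V_{t+1}^{-1}}^2\\
&\le\|\xi_t\|_{V_t}^2+2\eta_ta_t-c_\mu a_t^2+\frac1\gamma\log\frac{\det V_{t+1}}{\det V_t},
\end{align*}
where the last line uses $V_{t+1}\succeq V_t$ and Eq.~\eqref{eq:det}. That is, $N_{t+1}\le N_t\exp(2\gamma\eta_ta_t-\gamma c_\mu a_t^2)$. Given $X_t$ and the past, Hoeffding's lemma bounds the mean of the last factor by $\exp(\gamma a_t^2(2\gamma R^2-c_\mu))\le1$. This proves the claim.

By Ville's inequality, with probability at least $1-\delta/m$ we have $N_{t+1}/N_1\le m/\delta$ for all $t$. Taking logarithms and using Eq.~\eqref{eq:det},
\[
\|\xi_{t+1}\|_{V_{t+1}}^2\le\|\theta^*\|_\Lambda^2+\frac{16(U+R)^2}{c_\mu}\Big(L_t+\log\frac m\delta\Big).
\]
On the event of Lemma~\ref{lem:tail}, $L_\mu\|\xi_1\|_{V_1}=L_\mu\|\theta^*\|_\Lambda\le\beta_1$. On both events, therefore, $L_\mu\|\xi_t\|_{V_t}\le\beta_t$ for all $t\ge1$. The left side of Eq.~\eqref{eq:conf} is then at most $L_\mu|f(X)^\top\xi_t|\le\beta_t\|f(X)\|_{V_t^{-1}}$.
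\end{proof}

\paragraph{Step 3: Lexicographic filtering.}
From now on, assume that Eq.~\eqref{eq:conf} holds for all $m$ objectives. This has probability at least $1-2\delta$.

\begin{lem}\label{lem:filter}
For all $t$ and $i\in[m]$, the set $\SX_t^i$ contains $X_*$, and $\Delta_i\le4\Wl_ib_t$ on $\SX_t^i$.
\end{lem}

\begin{proof}
We use induction over the filters, in the order in which the algorithm applies them. Thus $X_*\in\SX_t^{i-1}$. Every $X\in\SX_t^{i-1}$ satisfies
\[
-\Delta_i(X)\le4(\Wl_i-1)\,b_t .
\]
For $i=1$ this says $\Delta_1\ge0$. For $i\ge2$ it follows from Assumption~\ref{ass:trade} and the earlier filters of round $t$, because $w\Wl_j\le\Wl_i-1$ for $j<i$.

By Eq.~\eqref{eq:conf}, the estimated gap $\hat y_{t,i}(X_*)-\hat y_{t,i}(X)$ is within $2b_t$ of $\Delta_i(X)$. It is therefore at least $-(4\Wl_i-2)b_t$ on $\SX_t^{i-1}$, so $X_*$ passes the filter. Any arm that passes has estimated gap at most $(4\Wl_i-2)b_t$, and hence true gap at most $4\Wl_ib_t$.
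\end{proof}

\paragraph{Step 4: Regret accumulation and completion of the proof.}
Since $\beta_t$ is increasing, $b_t^2\le\beta_T^2\sum_{j=1}^m\|x_{t,j}\|_{V_{t,j}^{-1}}^2$. Telescoping Eq.~\eqref{eq:det} gives $\sum_tb_t^2\le4m\beta_T^2L_T/c_\mu$. The first $T_1+1$ plays cost at most $2U$ each. Every later arm $X_{t+1}$ lies in $\SX_t^m\subseteq\SX_t^i$. By Lemma~\ref{lem:filter} and the Cauchy--Schwarz inequality,
\[
R_i(T)\le2U(T_1+1)+4\Wl_i\sum_tb_t\le2U(T_1+1)+8\Wl_i\beta_T\sqrt{mTL_T/c_\mu}.
\]
Finally, $L_T\asymp k\log(1+T/k)\asymp T/\lambda_\perp$, because $c_\mu/\lambda_0$ is a constant. Hence $\lambda_\perp S_\perp^2L_T=O(A)$ and $\beta_T\sqrt{L_T}=\widetilde O(k+\sqrt A)$. Together with $k\le dr$ and $T_1\le C_0\sqrt{AT}+1$, this gives Eq.~\eqref{eq:main} and proves Theorem~\ref{thm:main}. \qed

\section{Stein's Identity Cannot Be Omitted}\label{app:stein}

This example supports Remark~\ref{rem:conventions}(iii) and is not used in the proof. Take $m=r=1$, $d_1,d_2\ge3$, $\mu(z)=z$, $c_\mu=1$ and no noise. Let $\SX$ be the Frobenius unit ball and $\Theta^*=e_{d_1}(e_{d_2-1}-e_{d_2})^\top/\sqrt2$, where the $e_j$ are standard basis vectors. For $\D$, take either of the following, scaled to lie in $\SX$:
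\begin{itemize}
\item independent uniform entries, so that $\Sc(X)=0$ almost surely;
\item independent $\mathrm{Beta}(3,3)$ entries, with the last column then replaced by a copy of the one before it, so that $y_t=0$.
\end{itemize}
Both laws have independent rows and square-integrable scores, and both give $\widehat\Theta=0$. With the decomposition $P=I$, $Q=I$, the first $k$ coordinates of $\theta^*$ vanish.

Suppose that $x_1,\dots,x_{t-1}$ are supported on those $k$ coordinates and that $t-1<2k(\lambda_\perp-1)$. All rewards of the second stage so far are zero, so $\hat\theta_t=0$ and $\SX_t=\SX$. The matrix $V_t$ is block diagonal. Its second block is $\lambda_\perp I$, and its first block has trace at most $k+(t-1)/2<k\lambda_\perp$. The widest arm $x_t$ is an eigenvector for the least eigenvalue of $V_t$, so it too is supported on the first $k$ coordinates. Each such round has regret $1$. Hence, for fixed dimensions, $R_1(T)\ge\min\{T-T_1,\,2k(\lambda_\perp-1)\}=\Omega(T/\log T)$.

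\end{document}
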